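# The number of posterior modes in fully Bayesian spline smoothing

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The marginal posterior of a smoothing parameter need not be unimodal. We count its interior modes for smoothing splines and intrinsic autoregressions of order $p$, with one observation at each of $n$ equally spaced points and power priors on the variance components. The maximum over all data of the number of modes exceeding any fixed depth is asymptotic to $p(\log n)^2/(2\pi^2)$. We then count all interior modes when the data are Gaussian noise added to a fixed function of Sobolev smoothness $\beta>1/2$, other than a polynomial of degree less than $p$. If $\beta=p$, there is exactly one with probability tending to one. If $\beta<p$, the number can grow like $(\log n)^2$ along a subsequence of sample sizes, yet its average over the logarithm of the noise variance remains bounded. We find the best constant in both statements. The results also hold for the restricted likelihood.

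*Some key words:* Intrinsic autoregression; Multimodality; Partially informative normal prior; Restricted likelihood; Smoothing parameter; Spline smoothing; Stieltjes transform.

## 1. INTRODUCTION

Speckman & Sun (2003) placed smoothing splines and intrinsic autoregressions in a single class of partially informative normal priors, and determined when the fully Bayesian posterior is proper. They observed that, without replication, the marginal density of the smoothing parameter $\eta$ can have a spike at zero, and they described it as typically bimodal. That description supposes a single mode away from the boundary. The first of their algorithms requires draws from this density, and empirical Bayes methods maximise a close relative of it. Our purpose is to find how many interior modes there can be, and in what sense one is typical.

Examples of multimodality in variance component models are given by Liu & Hodges (2003), Welham & Thompson (2009), Reiss & Ogden (2009) and Henn & Hodges (2014). Stephenson et al. (2021) study the corresponding problem for cross-validation. The best general bounds that we know are algebraic. Extending Gross et al. (2012), Grządziel (2016) showed that the restricted likelihood equations with two variance components have degree at most $2d-3$, where $d$ is the number of distinct eigenvalues. For a spline this permits of order $n$ modes. Asymptotic studies, among them Wahba (1985), Szabó et al. (2013) and Serra & Krivobokova (2017), locate the estimated smoothing parameter. We have found no work giving the growth rate of the number of modes.

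In § 2, we introduce the model and two tools. One bounds the zeros of the score by Jensen's inequality in a strip, and the other constructs data by inverting a Stieltjes transform. Both devices are classical (Stenger, 1993; Hirschman & Widder, 1955), and here they give matching constants. In § 3, we bound the number of modes of fixed depth for every partially informative normal prior, and show that the bound is attained for equally spaced splines and autoregressions. Section 4 treats a fixed regression function observed with noise on the same design. Consequences for computation are discussed in § 5.

## 2. THE MARGINAL POSTERIOR OF THE SMOOTHING PARAMETER

### 2.1. Model and notation

Let $y\sim N_n(z,\delta_0I_n)$, and give $z$ the prior density $\delta_1^{-m/2}\exp\{-z'Az/(2\delta_1)\}$, where $A$ is nonnegative definite of rank $m=n-p$. Give the variances the power prior $\delta_0^{-a_0-1}\delta_1^{-a_1-1}$. We assume that $Ay\ne0$. By Theorem 3 of Speckman & Sun (2003), the posterior is proper if and only if $a_0<0$, $a_1<0$ and $m+2a_0+2a_1>0$. The marginal density of $\eta=\delta_0/\delta_1$ is then

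$$h(\eta\mid y)\propto \eta^{m/2+a_1-1}|I_n+\eta A|^{-1/2}\big[y'\{I_n-(I_n+\eta A)^{-1}\}y\big]^{-(m/2+a_0+a_1)}.\tag{1}$$

Let $\lambda_1\le\dots\le\lambda_m$ be the positive eigenvalues of $A$, and let $d_j$ and $\theta_j$ be the coefficients of $y$ and $z$ on corresponding orthonormal eigenvectors. Put $u=-\log\eta$, $v_j=\log\lambda_j$ and

$$r(x)=(1+e^x)^{-1},\qquad s=1-r,\qquad k=rs=-r'.$$

Write $r_j=r(u-v_j)$, and define $s_j$ and $k_j$ similarly. We study

$$L(u)=au+\sum_j\log r_j-M\log Q,\qquad Q=\sum_jd_j^2r_j,\tag{2}$$

where $a$ and $M-m$ are fixed real numbers and $M>0$. Up to a constant, $L=2\log h$ when $a=2-2a_1$ and $M=m+2a_0+2a_1$. The choice $a=-2a_1$ gives the density of $\log\eta$ instead, and $a=0$, $M=m$ gives the profile restricted likelihood. The score is

$$L'=a-D+V,\qquad D=\sum_js_j,\quad V=MP/Q,\quad P=\sum_jd_j^2k_j.\tag{3}$$

Since $|k'|\le k$, we have $|D'|\le D$, $|P'|\le P$ and $|V'|\le2V$.

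Let $N$ be the number of strict local maxima of $L$ on the real line. Thus possible modes at $\eta=0$ and $\eta=\infty$ are not counted. For $\Delta>0$, the number $N_\Delta$ of modes of depth $\Delta$ is the largest $l$ for which there are $u_0<\dots<u_{2l}$ with

$$L(u_{2i-1})\ge\max\{L(u_{2i-2}),L(u_{2i})\}+\Delta\quad(i=1,\dots,l).$$

Neither count changes when $A$ or $y$ is rescaled. Below, $c$ and $C$ are positive constants that do not depend on $n$ and may change from line to line.

### 2.2. Smoothing splines and intrinsic autoregressions

Fix $p\ge1$, and put $\alpha=2p$, $t_i=i/n$ and $K=K(u)=e^{u/\alpha}$. With $\nabla$ the $m\times n$ matrix of $p$th differences, let

$$A=(n/\pi)^\alpha\,\nabla'B^{-1}\nabla.\tag{4}$$

The IAR$(p)$ prior has $B=I_m$. The smoothing spline with penalty $J(f)=\int_0^1(f^{(p)})^2$ has $B$ equal to the Gram matrix of $m$ consecutive cardinal B-splines of order $p$. In that case $z'Az$ is $n\pi^{-\alpha}$ times the minimum of $J$ over interpolants of $z$, and $B$ is a banded Toeplitz matrix whose symbol $\sum_l\{2\sin(x/2)/(x+2\pi l)\}^\alpha$ lies in $[(2/\pi)^\alpha,1]$ (Schoenberg, 1973). In both cases, therefore,

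$$(n/\pi)^\alpha\|\nabla z\|^2\le z'Az\le n\pi^{-\alpha}J(f)\quad\text{whenever } z_i=f(t_i)\text{ for all } i.\tag{5}$$

Let $W^\beta$ be the $L^2$ Sobolev space of order $\beta$ on $[0,1]$, with norm $\|\cdot\|_\beta$. We always assume that $1/2<\beta\le p$. Call $g$ *nontrivial* if it is not a polynomial of degree less than $p$.

**Lemma 1.** *Let $A$ be given by (4).*

(i) *We have $\log(\lambda_j/j^\alpha)=O(1/j+j/n)$ and $v_{j+1}-v_j=O(1/j)$. In particular, $\lambda_j\asymp j^\alpha$.*

(ii) *If $z_i=g(t_i)$, then $\sum\theta_j^2r_j\le C\|g\|_\beta^2\,nK^{-2\beta}$ for $1\le K\le n$. If $g\in W^\beta$ is nontrivial, there is a fixed $j_0$ with $\sum_{j\le j_0}\theta_j^2\ge cn$ for large $n$.*

(iii) *Every $z$ in the range of $A$ has an interpolant $f$ with $\|f\|_\beta^2\le Cn^{-1}(\sum\theta_j^2)^{1-\beta/p}(\sum\theta_j^2\lambda_j)^{\beta/p}$.*

*Proof.* The numbers $(\pi/n)^\alpha\lambda_j$ are the eigenvalues of $\nabla\nabla'$ relative to $B$. These two matrices are principal submatrices of circulants of order $n$. The relative eigenvalues of the circulants are $F(2\pi\lfloor j/2\rfloor/n)$, for $j=1,\dots,n$, where $F(x)$ is $\{2\sin(x/2)\}^\alpha$ for the autoregression and $\{\sum_l(x+2\pi l)^{-\alpha}\}^{-1}$ for the spline. On $[0,\pi]$, $F$ is increasing, and $F(x)/x^\alpha$ is smooth, positive and equal to one at zero. By interlacing, $(\pi/n)^\alpha\lambda_j$ lies between the $j$th and $(j+p)$th circulant eigenvalues. This proves (i) for $j\ge2$. Also $\lambda_1\ge c$, because a vector $x$ is recovered from $\nabla'x$ by $p$ cumulative summations, each of norm at most $n$.

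For (ii), note that $\sum\theta_j^2r_j=\min_x(\|z-x\|^2+K^{-\alpha}x'Ax)$. Extend $g$ to the line, and take $x_i=f(t_i)$, where $f$ is the Fourier truncation of $g$ at frequency $K$. Then $J(f)\le C\|g\|_\beta^2K^{\alpha-2\beta}$. The rescaled Sobolev embedding gives

$$\|z-x\|^2\le Cn(\|g-f\|_0^2+n^{-2\beta}\|g-f\|_\beta^2)\le C\|g\|_\beta^2\,nK^{-2\beta},$$

and the first claim follows from (5). It implies that $\sum_{j>j_0}\theta_j^2\le Cnj_0^{-2\beta}$. The second claim follows because $n^{-1}\sum\theta_j^2$ tends to the squared distance from $g$ to the polynomials of degree less than $p$.

For (iii), the natural spline interpolant has $J(f)\le Cn^{-1}\sum\theta_j^2\lambda_j$. Scaling on blocks of $p$ design points gives $\|f\|_0^2\le C\{n^{-1}\|z\|^2+n^{-\alpha}J(f)\}\le Cn^{-1}\sum\theta_j^2$. Now interpolate between $\|f\|_0$ and $\|f\|_p$. $\square$

By (i), $D\le Ce^u$ for all $u$, and $D\asymp\sum s_j^2\asymp K$ for $1\le K\le n$. Thus $K$ measures the degrees of freedom of the fit. With $\kappa=\int_0^\infty(1+x^\alpha)^{-2}dx$, we also have

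$$\sum s_j^2=\kappa K+O(1),\qquad\Big(\sum s_j^2\Big)'=\kappa K/\alpha+O(1)\qquad(1\le K\le n^{1/2}).\tag{6}$$

Indeed, replacing $\lambda_j$ by $j^\alpha$ changes either sum by at most $C\sum(1/j+j/n)\min\{(j/K)^\alpha,(K/j)^{2\alpha}\}=O(1)$. The resulting sums differ from integrals over $(0,\infty)$ by $O(1)$.

### 2.3. Zeros of the score

For $0<\omega<\pi$, define $G(x)=-\log\tanh\{\pi|x|/(4\omega)\}$. This function is decreasing and convex on $(0,\infty)$, and $\int_0^\infty G=\pi\omega/2$. The next lemma holds for every $A$ and $y$.

**Lemma 2.** *If $L'$ vanishes at $q\ge1$ distinct points $x_1,\dots,x_q$ of an interval of length $T$, then at every point $v$ of that interval*

$$\sum_{i=1}^qG(v-x_i)\le\log\frac{1+D(v)}{|L'(v)|}+C,$$

*where $C$ depends only on $a$, $\omega$ and $T$.*

*Proof.* Let $w=u+ib$ with $|b|\le\omega$. Then $|\lambda+e^w|\ge\cos(\omega/2)(\lambda+e^u)$ for $\lambda>0$, and

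$$\operatorname{Re}\{e^{ib/2}r_j(w)\}=\frac{\lambda_j(\lambda_j+e^u)\cos(b/2)}{|\lambda_j+e^w|^2}\ge\cos(\omega/2)\,r_j(u).$$

Hence $|Q(w)|\ge cQ(u)$, $|P(w)|\le CP(u)$ and $|D(w)|\le CD(u)$. In particular $L'$ is analytic in the strip. Since $V(x_1)=D(x_1)-a$, the derivative bounds following (3) give

$$|L'(w)|\le C\{1+D(v)\}e^{2|u-x_1|}.$$

Thus $L'(w)/\cosh^4\{(w-x_1)/2\}$ is bounded in the strip by $C\{1+D(v)\}$. Map the strip onto the unit disc by $\tanh\{\pi(w-v)/(4\omega)\}$ and apply Jensen's inequality. $\square$

### 2.4. Prescribing the shape of the posterior

Assume (4). Write $I(\zeta,\zeta')=\{u:n^\zeta\le K\le n^{\zeta'}\}$. Fix $0<\zeta_1<\zeta_2<\zeta_3<\zeta_4<1$, and put $I=I(\zeta_1,\zeta_4)$ and $I'=I(\zeta_2,\zeta_3)$. Call $\Psi=\Psi_n$ *small on $I$* if it is real on $I$, analytic near the rectangle $\{\operatorname{Re}w\in I,\ |\operatorname{Im}w|\le\pi\}$, and $o\{K(\operatorname{Re}w)\}$ uniformly on that rectangle.

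**Lemma 3.** (i) *If $\Psi$ is small on $I$, there is a real function $\phi$, vanishing outside $I$ and uniformly $o(K)$, such that uniformly on $I'$*

$$\int r(u-v)\phi(v)\,dv=\Psi(u)+o(1),\qquad\int k(u-v)\phi(v)\,dv=-\Psi'(u)+o(1).$$

(ii) *Let $\mu$ be a nonnegative measure on $[v_1,v_m]$ with $\mu[v,v+1]\le CK(v)$. Divide the mass at each point between the two adjacent $v_j$, preserving its mean, and let $\mu_j$ be the total placed at $v_j$. Then, for $f=r$ or $f=k$,*

$$\sum\mu_jf(u-v_j)=\int f(u-v)\,d\mu(v)+O(1/K).$$

*Proof.* Let $\chi(w)=\pi^{-1/2}\int\exp\{-(w-x)^2\}\,dx$, the integral being over the interval whose ends are midway between those of $I$ and $I'$. This function is bounded on the rectangle and is $O\{\exp(-c\log^2n)\}$ on its vertical sides. The latter bound also holds for $1-\chi$ and $\chi'$ on $I'$. Integration round the rectangle gives

$$\chi(u)\Psi(u)=\frac1{2\pi i}\oint\frac{\chi(w)\Psi(w)}{1-e^{u-w}}\,dw\qquad(u\in I').$$

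The vertical sides contribute $o(1)$, both to this formula and to its derivative in $u$. At $w=v\pm i\pi$ the kernel is $r(u-v)$. Hence (i) holds with $\phi(v)=-\pi^{-1}\operatorname{Im}\{\chi\Psi(v+i\pi)\}$ on $I$.

In (ii), $|f''(x)|\le Ce^{-|x|}$, and the spacing of the $v_j$ near $v$ is $O\{1/K(v)\}$. The error is therefore at most $C\int K(v)^{-2}e^{-|u-v|}d\mu(v)\le C/K(u)$. $\square$

## 3. MODES FOR ARBITRARY DATA

### 3.1. General partially informative priors

**Theorem 1.** *Let $\Delta>0$ and $\epsilon>0$. For every $n\ge2$, every nonnegative definite $A$ and every $y$ with $Ay\ne0$,*

$$N_\Delta\le\frac{1+\epsilon}{2\pi^2}\int_{v_1}^{v_m}\log\{1+D(u)\}\,du+C\{\log n+\log(\lambda_m/\lambda_1)\},$$

*where $C$ depends only on $\Delta$, $\epsilon$, $a$ and $M-m$.*

*Proof.* Cover $[v_1-2,v_m+2]$ by consecutive windows of length $T$. We count modes separately in each window and in the two tails, losing at most one at each cut.

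Consider the left tail, and put $t=e^u$. For complex $|t|\le\lambda_1/2$, each $r_j=(1+t/\lambda_j)^{-1}$ lies in the disc with diameter $[2/3,2]$, and so does $Q/\sum d_j^2$. Thus $L-au$ is, up to a constant, an analytic function of $t$ bounded by $Cn$. For $t\le e^{-2}\lambda_1$, a Taylor polynomial of degree $O(\log n)$ approximates it within $\Delta/3$. Each mode of depth $\Delta$ yields a distinct stationary point of the resulting approximation to $L$, which is then nonconstant. There are therefore $O(\log n)$ such modes. The right tail is treated in the same way, using $L-(a+M-m)u$ and the variable $1/t$.

Suppose that a window contains $l$ modes of depth $\Delta$. Taking successive maxima and minima, we obtain $q=2l-1$ stationary points $x_1<\dots<x_q$ with $|L(x_{i+1})-L(x_i)|\ge\Delta$. Each $(x_i,x_{i+1})$ contains a point at which $|L'|\ge\Delta/T$. Apply Lemma 2 at these points, add the results, and use the monotonicity of $G$. This gives

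$$q\Lambda\ge2\sum_{i<j}G(x_j-x_i),$$

where $\Lambda$ is a constant plus the average of $\log(1+D)$ over the window.

Let $\epsilon'>0$ be small and put $q'=(1-\epsilon')q$. For each lag $b\le\epsilon'q$ we have $\sum_i(x_{i+b}-x_i)\le bT$. By convexity, $\sum_iG(x_{i+b}-x_i)\ge q'G(bT/q')$. Summing over these lags,

$$q\Lambda\ge\frac{2q'^2}{T}\int_{T/q'}^{\epsilon'T}G(x)\,dx.$$

Choose $T$ and then $q_0$ so that the integral exceeds $(1-\epsilon')\pi\omega/2$ for $q\ge q_0$. It follows that $q\le q_0+T\Lambda/\{(1-\epsilon')^3\pi\omega\}$. Now sum over windows, with $\epsilon'$ small and $\omega$ close to $\pi$. The parts of the windows outside $[v_1,v_m]$ contribute $O(\log n)$, since $D\le n$. $\square$

*Remark 1.* It follows that $N_\Delta=O(\log^2n)$ whenever $\lambda_m/\lambda_1$ grows at most polynomially in $n$. This includes the first-order intrinsic autoregression on any connected unweighted graph, for which $\lambda_m/\lambda_1=O(n^3)$.

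### 3.2. The exact constant for splines and autoregressions

**Theorem 2.** *Let $A$ be given by (4).*

(i) *If $\Psi$ is small on $I$, and is bounded on the real interval $I$ by a power of $\log n$, there are data for which $L=\Psi+\mathrm{constant}+o(1)$ uniformly on $I'$.*

(ii) *For every fixed $\Delta>0$,*

$$\lim_{n\to\infty}\frac{\max_yN_\Delta}{(\log n)^2}=\frac p{2\pi^2}.$$

*Proof.* Let $\Gamma(u)=\prod r_j^{1/m}$. On $I$, $-m\log\Gamma(u)=\int_{-\infty}^uD=O(K)$, so that $\Gamma=1+O(K/n)$. As a function of $t=e^u$, $\Gamma$ is analytic outside $[-\lambda_m,-\lambda_1]$, vanishes at infinity and has integrable singularities. Cauchy's formula gives

$$m\Gamma(u)=\int_{v_1}^{v_m}r(u-v)\phi_0(v)\,dv,\qquad\phi_0(v)=\frac m\pi\sin\Big\{\frac{\pi\nu(v)}m\Big\}\prod_j|1-e^v/\lambda_j|^{-1/m},$$

where $\nu(v)$ is the number of $v_j$ below $v$. This is the Markov–Krein representation; see Cifarelli & Regazzini (1990).

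The product is at least $\Gamma(v)$, and $\nu\asymp K$, so $\phi_0\ge cK$ on $I$. Moreover,

$$\int_v^{v+1}\phi_0\le C\int k(v-x)\phi_0(x)\,dx=C\,\Gamma(v)D(v)\le CK(v).$$

Apply Lemma 3(i) to $aw-\Psi(w)$, obtaining $\phi$. For large $n$, $\phi_0+\phi$ is nonnegative. Discretise it by Lemma 3(ii), and choose $y$ with $d_j^2=\mu_j$. On $I'$ we have $Q=m\Gamma+au-\Psi+o(1)$, and hence

$$L=au+(m-M)\log\Gamma-M\log m-M\log\Big\{1+\frac{au-\Psi+o(1)}{m\Gamma}\Big\}=\Psi-M\log m+o(1).$$

This proves (i).

The upper bound in (ii) follows from Theorem 1, whose integral is $\frac12\alpha\log^2n+O(\log n)$. For the lower bound, take

$$\Psi(w)=\Delta\cos\{(1-\epsilon)w^2/(2\pi\alpha)\}.$$

On the rectangle $|\Psi|\le\Delta K^{1-\epsilon}$, so (i) applies. The cosine completes $(1-\epsilon)(\zeta_3^2-\zeta_2^2)\alpha\log^2n/(4\pi^2)$ periods on $I'$. Let $\epsilon\to0$, $\zeta_2\to0$ and $\zeta_3\to1$. $\square$

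*Remark 2.* The modes just constructed have asymptotically equal heights. Taking $\Psi=0$ instead gives data for which the posterior is asymptotically flat over all degrees of freedom between $n^\epsilon$ and $n^{1-\epsilon}$. Taking $\Psi$ to be a translated polynomial shows that any continuous shape can be approximated on a window of fixed length.

## 4. MODES FOR A FIXED REGRESSION FUNCTION

### 4.1. Location of the modes

Assume (4), and let

$$y_i=g(t_i)+n^{(1-\gamma)/2}\varepsilon_i\qquad(\gamma_0\le\gamma\le1),$$

where $\gamma_0>0$ is fixed and the $\varepsilon_i$ are independent $N(0,\sigma^2)$. The usual regression model is $\gamma=1$. In general $n^\gamma$ is the effective sample size. The same errors are used for all $\gamma$.

By scale invariance we may take $\sigma=1$ and $d_j=\rho\theta_j+e_j$. Here $\rho^2=n^{\gamma-1}$, the $\theta_j$ are the coefficients of the vector of values $g(t_i)$, and the $e_j$ are independent standard normal variables. Put

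$$\tau=\log\rho^2,\qquad\Phi(u)=\sum\theta_j^2k_j,\qquad\xi_\beta=\frac1{2\beta+1},\qquad\xi_p=\frac1{2p+1}.$$

Part (ii) of the next lemma brackets the modes by the sign of the score, as Szabó et al. (2013) did in the white noise model.

**Lemma 4.** *The following hold with probability tending to one, uniformly in $\gamma\in[\gamma_0,1]$.*

(i) *Let $g=g_n$ be bounded in $W^\beta$, and fix $0<\zeta<1/2$. Uniformly on $I(\zeta,1/2)$,*

$$L'=\rho^2\Phi-\kappa K+O\{(K+\rho^2\Phi)K^{-1/2}\log n\}.\tag{7}$$

*At every zero of $L'$ in this interval,*

$$\frac{L''}{\kappa K}=\frac{\Phi'}\Phi-\frac1\alpha+o(1),\qquad\frac1{\kappa K}\frac{\partial L'}{\partial\tau}=1+o(1).\tag{8}$$

(ii) *Let $g\in W^\beta$ be fixed and nontrivial. There are $c$ and $C$ such that $L'>0$ for $1\le K\le cn^{\gamma\xi_p}$, $L'<0$ for $Cn^{\gamma\xi_\beta}\le K\le n^{1/2}$, and every mode lies between these two ranges.*

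*Proof.* Let $(f_j,\bar f_j)$ be one of $(k_j,k_j)$, $(k_j',k_j)$ and $(r_j,r_j)$, so that $|f_j|+|f_j'|\le C\bar f_j$. On a unit interval, any smooth $X$ satisfies $\sup X^2\le C\int(X^2+X'^2)$. Apply this and Markov's inequality on $O(\log n)$ unit intervals. With probability $1-O(1/\log n)$, for all $1\le K\le n$,

$$\Big|\sum(e_j^2-1)f_j\Big|\le\Big(\sum\bar f_j^2\Big)^{1/2}\log n,\qquad\Big|\sum\theta_je_jf_j\Big|\le\Big(\sum\theta_j^2\bar f_j^2\Big)^{1/2}\log n.$$

Using Lemma 1(ii), we obtain

$$P=\rho^2\Phi+\sum k_j+O\{(K^{1/2}+\rho\Phi^{1/2})\log n\},\qquad\frac QM=1+O\Big(\frac Kn+K^{-2\beta}+\frac{\log n}{n^{1/2}}\Big).\tag{9}$$

Likewise $P'=\rho^2\Phi'+\sum k_j'$, with the same error as $P$. Since $D-\sum k_j=\sum s_j^2$, (7) follows from (3), (6) and (9).

At a zero of $L'$, (7) gives $\rho^2\Phi=\kappa K\{1+o(1)\}$, and $V=O(K)$. The first part of (8) now follows from $L''=-D'+MP'/Q+V^2/M$. For the second, $\partial d_j^2/\partial\tau=\rho^2\theta_j^2+\rho\theta_je_j$, so that $\partial P/\partial\tau=\kappa K+o(K)$ and $\partial Q/\partial\tau=o(n)$.

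To prove (ii), note that, with probability tending to one, $\sum_{j\le j_0}d_j^2\ge cn^\gamma$ and $\sum d_j^2\le Cn$ for all $\gamma$. Thus $V\ge cn^\gamma e^{-|u|}$ for every $u$. Let $c_0$ be a small constant. We have four cases.

*Case 1:* $u\le v_1-\log3$. Every $s_j\le1/4$, so $V'/V\ge P'/P\ge1/2$. Also $D'\le Ce^u$. Hence $L''>0$.

*Case 2:* $u>v_1-\log3$ and $K\le cn^{\gamma\xi_p}$. For small $c$, the lower bound on $V$ exceeds $D+|a|$. Hence $L'>0$.

*Case 3:* $Cn^{\gamma\xi_\beta}\le K\le c_0n$. By Lemma 1(ii), $\rho^2\Phi\le\epsilon K$ if $C$ is large. Then (9) gives $L'\le-\sum s_j^2+\{\epsilon+O(c_0)+o(1)\}K$, which is negative for small $\epsilon$ and $c_0$.

*Case 4:* $K\ge c_0n$. Here $r_j/r_m\asymp(j/n)^\alpha$. For $l=1,2$, put $R_l=\sum r_j^l$ and $Q_l=\sum d_j^2r_j^l$, so that $R_l\asymp nr_m^l$. Since $r_j$ increases with $j$, summation by parts and the law of large numbers give $\sum(e_j^2-1)r_j^l=o(R_l)$ uniformly. Lemma 1(ii) at $K=n$ gives $\sum\theta_j^2r_j^l\le Cn^{1-2\beta}r_m^l$. By the Cauchy–Schwarz inequality, $Q_l=R_l\{1+o(1)\}$.

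A fixed proportion of the $r_j$ are less than half their mean, so $mR_2\ge(1+c)R_1^2$. Therefore $U=MQ_2/Q_1\ge(1+c/2)R_1$. Now

$$L'=a+M-m+R_1-U.$$

At a zero of $L'$ we must have $R_1=O(1)$, and hence $r_m=O(1/n)$. Direct differentiation gives $R_1'\ge-R_1$ and $-U'\ge(1-2r_m)U$. Thus $L''>0$ at every zero, and there is no mode. $\square$

### 4.2. A fixed noise level

A property holds for *generic* $g\in W^\beta$ if it holds on a countable intersection of dense open sets. By Baire's theorem such functions are dense.

**Theorem 3.** *Let $A$ be given by (4), let $\gamma=1$, and let $g\in W^\beta$ be nontrivial. Put*

$$c_\beta=\frac p{4\pi^2}\left\{\frac1{(2\beta+1)^2}-\frac1{(2p+1)^2}\right\}.$$

(i) *If $\beta=p$, then $\operatorname{pr}(N=1)\to1$.*

(ii) *If $1/2<\beta<p$, then $N\le\{c_\beta+o_p(1)\}(\log n)^2$.*

(iii) *If $1/2<\beta<p$, then for generic $g$, $N/(\log n)^2\to c_\beta$ in probability along a subsequence.*

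*Proof.* For (i), Lemma 4 confines the modes to $K\asymp n^{\xi_p}$, where $e^u\Phi\ge cn$. Let $z_i=g(t_i)$ and $\hat z=(I_n+\eta A)^{-1}z$. Since $e^ur_j=\lambda_js_j$,

$$e^u(\Phi'+\Phi)=2\sum\theta_j^2\lambda_js_j^2r_j\le2\sum\theta_j^2\lambda_j(1-s_j^2)=2(z'Az-\hat z'A\hat z).\tag{10}$$

The right-hand side decreases with $u$, so it suffices to bound it at the left end of the range. There $\|z-\hat z\|^2=o(n)$ by Lemma 1(ii). For smooth $\psi$ with compact support in $(0,1)$, summation by parts then gives $n^{p-1}\sum(\nabla\hat z)_i\psi(t_i)\to\int g^{(p)}\psi$. Hence $\liminf n^{\alpha-1}\|\nabla\hat z\|^2\ge J(g)$, and by (5) the right-hand side of (10) is $o(n)$. Thus $\Phi'/\Phi\to-1$, and (8) shows that $L''<0$ at every zero of $L'$ in the range. Since $L'$ changes sign there, $N=1$.

For (ii), fix $v$ within a bounded distance of the range in Lemma 4(ii), and write

$$X(v)=L'(v)Q(v)/M=\sum d_j^2r_j\{s_j+(a-D)/M\}.$$

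For $K\le j\le2K$, the coefficient of $d_j^2$ is at least $c$. Whatever the means of the $d_j$, the characteristic function of $X(v)$ at $t$ is therefore at most $(1+4c^2t^2)^{-\lfloor K\rfloor/4}$ in modulus. Thus $X(v)$ has a density bounded by $CK^{-1/2}$, and

$$E\log^+\{K^{1/2}/|X(v)|\}\le C.\tag{11}$$

Cover the range by windows of length $T$, and extend each by $\epsilon T$ at both ends. Choose $T$ so that $2\int_0^{\epsilon T}G\ge(1-\epsilon)\pi\omega$. Suppose that a window contains $q$ zeros of $L'$. Integrate Lemma 2 over the extended window. On the event $\sum d_j^2\le Cn$, we obtain

$$(1-\epsilon)\pi\omega\,q\le\int\big[\tfrac12\log K(v)+\log^+\{K^{1/2}/|X(v)|\}+C\big]\,dv.$$

By (11), the sum of the right-hand sides over all windows is

$$\tfrac14(1+2\epsilon)\alpha(\xi_\beta^2-\xi_p^2)\log^2n+O_p(\log n).$$

Any two modes are separated by another zero of $L'$. Part (ii) follows on letting $\epsilon\to0$ and $\omega\to\pi$.

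For (iii), fix $g_0\in W^p$, with coefficients $\theta_{0j}$, and a small $\epsilon>0$. We construct $g_n\to g_0$ in $W^\beta$ having many modes at sample size $n$. Put $j_1=\lfloor n^{\xi_p}\rfloor$ and $K_*=K(v_*)=n^{\xi_\beta-\epsilon}$, and take

$$I=I(\xi_p+\epsilon,\xi_\beta-2\epsilon),\qquad I'=I(\xi_p+2\epsilon,\xi_\beta-3\epsilon).$$

Let $\phi_0$ now be the positive multiple of $K$ for which $\int_{-\infty}^\infty k(u-v)\phi_0(v)\,dv=\kappa K(u)$. Define

$$\Psi_1(w)=\int_{-\infty}^{v_{j_1+1}}r(w-v)\phi_0(v)\,dv-\int_{v_*}^\infty s(w-v)\phi_0(v)\,dv-\sum_{j\le j_1}\theta_{0j}^2r(w-v_j),$$

$$\Psi_2(w)=\exp\{(\tfrac12+\epsilon)w/\alpha\}\cos\{(\tfrac12-2\epsilon)w^2/(2\pi\alpha)\}.$$

By (5), $\sum\theta_{0j}^2\lambda_j\le Cn$. On the rectangle over $I$, therefore,

$$|\Psi_1|\le C(nK^{-\alpha}+K^\alpha K_*^{1-\alpha})=o(K),\qquad|\Psi_2|\le K^{1-\epsilon}.$$

Apply Lemma 3(i) to $\Psi_1+\Psi_2$, obtaining $\phi$. Discretise the nonnegative density $\phi_0+\phi$ on $[v_{j_1+1},v_*]$ by Lemma 3(ii), using the points $v_j$ with $j>j_1$. Set $\theta_j=\theta_{0j}$ for $j\le j_1$ and $\theta_j=\mu_j^{1/2}$ for $j>j_1$. The term $-\Psi_1'$ restores the omitted parts of $\phi_0$ and cancels the contribution of $g_0$. Hence

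$$\Phi=\kappa K-\Psi_2'+o(1)\quad\text{on }I'.$$

By Lemma 1(iii), these are the coefficients of a function $g_n=g_0-f_1+f_2$. Here $f_1$ has coefficients $\theta_{0j}$ and $f_2$ has coefficients $\mu_j^{1/2}$ for $j>j_1$, and

$$\|f_1\|_\beta^2\le Cj_1^{-2(p-\beta)}\to0,\qquad\|f_2\|_\beta^2\le CK_*^{2\beta+1}/n\to0.$$

Under $g_n$, (7) gives $L'=-\Psi_2'+O(K^{1/2}\log n)$ on $I'$. At successive zeros of the cosine, $\Psi_2'$ alternates in sign and exceeds $K^{1/2+\epsilon}$ in modulus. Counting periods, we find that $N\ge\{c_\beta-O(\epsilon)\}\log^2n$ with probability tending to one.

Finally, let $\mathcal O_l$ be the set of $g$ such that, for some $n\ge l$,

$$\operatorname{pr}_g\{N>(c_\beta-1/l)\log^2n\}>1-1/l.$$

Strict local maxima persist under small changes in $y$, so $N$ is lower semicontinuous. By Fatou's lemma, $\mathcal O_l$ is open. It is dense by the construction, since $W^p$ is dense in $W^\beta$. For nontrivial $g$ in every $\mathcal O_l$, (iii) follows from (ii). $\square$

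### 4.3. Averaging over the noise level

The large counts in Theorem 3 are exceptional. Write $N(\gamma)$ for the number of modes at noise level $\gamma$.

**Theorem 4.** *Let $A$ be given by (4), let $0<\gamma_0<1$ and $1/2<\beta\le p$, and let $g\in W^\beta$ be nontrivial. With probability tending to one, $N(\gamma)\ge1$ for all $\gamma\in[\gamma_0,1]$. Moreover,*

$$Y=\int_{\gamma_0}^1\{N(\gamma)-1\}\,d\gamma\le\Big(p-\frac1{4p}\Big)\Big(\frac1{2\beta+1}-\frac1{2p+1}\Big)+o_p(1).$$

*For generic $g$, $Y$ converges in probability to this constant along a subsequence.*

*Proof.* Work on the event of Lemma 4, and let $H$ be the interval of $u$ on which $cn^{\gamma_0\xi_p}<K<Cn^{\xi_\beta}$. For every $\gamma$, $H$ contains all the modes, and $L'$ is positive at its left end and negative at its right end. This proves the first claim.

By (8), $\partial L'/\partial\tau>0$ at every zero of $L'$ in $H$. For each $u\in H$ there is thus at most one $\tau=\tau(u)$ in $((\gamma_0-1)\log n,0)$ at which $L'=0$. The function $\tau(u)$ is smooth on an open subset of $H$. Since $|\Phi'|\le\Phi$, implicit differentiation gives

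$$-(1-1/\alpha)-o(1)\le\tau'(u)\le1+1/\alpha+o(1).$$

By Sard's theorem, for almost every $\gamma$ all zeros of $L'$ in $H$ are simple. Then $N(\gamma)$ of them have $\tau'>0$ and $N(\gamma)-1$ have $\tau'<0$. Changing variables,

$$\int(\tau')^+du=(Y+1-\gamma_0)\log n,\qquad\int(\tau')^-du=Y\log n.$$

The two integrands have disjoint supports in $H$, whose length is $\alpha(\xi_\beta-\gamma_0\xi_p)\log n+O(1)$. Therefore

$$\frac{Y+1-\gamma_0}{\alpha+1}+\frac Y{\alpha-1}\le\xi_\beta-\gamma_0\xi_p+o(1).$$

Since $\xi_p=1/(\alpha+1)$, this is the stated bound.

For sharpness we may assume that $\beta<p$. Fix $g_0\in W^p$, an integer $b\ge2$ and $\zeta\in(\xi_p,\xi_\beta)$. Put

$$\zeta_0=\gamma_0\xi_p,\qquad\vartheta=\frac{1-\gamma_0}{\zeta-\zeta_0}\in(0,\alpha+1),\qquad x=\frac{\vartheta+\alpha-1}{2\alpha}\in(0,1).$$

Let $i_l=\lceil n^{\zeta_0}\rceil b^l$ and $h_l=n^{1-\gamma_0}b^{-l\vartheta}$. Set $\theta_j=\theta_{0j}$ for $j\le i_0$. Set $\theta_{i_l}^2=i_lh_l$ for those $l\ge1$ with $i_l\le n^\zeta$, and let all other coefficients be zero.

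The logarithm of $i_l^{2\beta+1}h_l/n$ is linear in $l$, and at both ends of the range it is at most $-c\log n$. There are $O(\log n)$ values of $l$. As before, Lemma 1(iii) shows that these coefficients belong to functions $g_n\to g_0$ in $W^\beta$.

The coefficient at $i_l$ contributes to $\Phi/K$ an amount of exact order

$$h_l\min\{(i_l/K)^{\alpha+1},(K/i_l)^{\alpha-1}\}.$$

The coefficients with $j\le i_0$ contribute at most $CnK^{-\alpha-1}\le Ch_0(i_0/K)^{\alpha+1}$. By the choice of $x$, the terms $l$ and $l+1$ balance at $K=i_lb^x$, and the others decrease geometrically. Hence

$$\Phi/K\ge ch_l\ \text{ at }K=i_l,\qquad\Phi/K\le Ch_lb^{-(\alpha+1)x}\ \text{ at }K=i_lb^x,$$

with constants independent of $b$. By (7), there is a mode between these two points whenever

$$C_1\le\rho^2h_l=n^{\gamma-\gamma_0}b^{-l\vartheta}\le b^{(\alpha+1)x}/C_1,$$

where $C_1>1$ is also independent of $b$.

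For large $b$, this condition defines an interval of $\gamma$ of length $\{(\alpha+1)x\log b-2\log C_1\}/\log n$. The interval lies in $[\gamma_0,1]$ for all but $O(1)$ of the $(\zeta-\zeta_0)\log n/\log b+O(1)$ values of $l$. Different values of $l$ give different modes. Thus, with probability tending to one,

$$Y\ge(\zeta-\zeta_0)(\alpha+1)x-(1-\gamma_0)-O(1/\log b)=\frac{\alpha^2-1}{2\alpha}(\zeta-\xi_p)-O(1/\log b).$$

We may take $b$ large and $\zeta$ close to $\xi_\beta$. By Fatou's lemma $Y$ is lower semicontinuous in $g$, so the category argument of Theorem 3 completes the proof. $\square$

*Remark 3.* For every $\beta>1/2$, the constant in Theorem 4 is less than $1/8$ for linear splines and less than $9/16$ for cubic splines. Thus a posterior with one interior mode and a spike at zero is the usual case asymptotically when $g$ is nontrivial and lies in $W^p$. For rougher functions the average number of additional modes is bounded, although the number at a given noise level is not.

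## 5. BAYESIAN COMPUTATION

Lavine et al. (2015) use branch and bound to find all the important regions of functions such as (1). For the priors (4), a grid fixed in advance suffices. The proof of Lemma 2 shows that $|L'|\le Cn$ in a strip, whatever the data. Chebyshev interpolation at $O(\log n)$ points in each of $O(\log n)$ unit windows therefore approximates $L$ within $1/n$. The tails are handled in the variables $e^u$ and $e^{-u}$, as in Theorem 1. In exact arithmetic, $O(\log^2n)$ banded Cholesky factorisations thus give a uniform approximation to the log posterior, and hence an envelope for rejection sampling of $\eta$. Theorem 2 shows that a grid placing a point near every mode of fixed depth cannot be of smaller order.

Our constants are leading terms, and the remainders need not be negligible at practical sample sizes. The sharp results assume equal spacing, no replication and power priors. For arbitrary data we have counted only modes of fixed depth, and the largest possible number of arbitrarily shallow modes is not determined here.
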